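\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large\bf Flow induced instability of a heat equation with advection and memory in higher dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
On an insulated interval, the heat equation with uniform advection and exponentially fading memory has no exponentially growing mode, whatever the material constants and the velocity. We ask which bounded Lipschitz domains share this property, which we call unconditional stability. Rectangular boxes do. We prove that every such domain, in any dimension, is centrally symmetric, because the Fourier transform of its indicator function can have only real zeros in each direction. Our main result is that a convex planar domain with simple Dirichlet spectrum is unconditionally stable if and only if it is a rectangle. Instead of simplicity, it suffices that only finitely many Dirichlet eigenvalues have both an even and an odd eigenfunction. The disc is not unconditionally stable either. Finally, for any given positive material constants, a suitable L-shaped domain and velocity produce arbitrarily many unstable eigenvalues.
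\end{abstract}

\noindent{\bf Keywords}. Fading memory, advection, open-loop stability, zeros of Fourier transforms, Dirichlet eigenfunctions, rigidity

\section{Introduction}

In a conductor with memory, the heat flux responds to past temperature gradients as well as to the current one \cite{Nu}. Sistla and Natarajan \cite{SN} combined such a flux law with a uniform flow and designed LQR controllers for the resulting equation on an insulated interval. Along the way they found that the open loop never has a growing mode. Apart from two nonpositive eigenvalues, its eigenvalues are the roots of explicit cubics, and the Routh--Hurwitz determinant of each cubic factors into positive terms, see \cite[Theorem 3.1]{SN}. One might expect the same in every insulated body, since the total heat is conserved and neither the flow nor the memory can cause growth on its own. We show that the conclusion depends strongly on the shape of the body.

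For conduction without flow, the dependence of stability on the memory kernel is studied in \cite{Ma}. Christov and Jordan \cite{CJ} showed that a relaxation law which is not carried along with a moving medium gives paradoxical wave propagation. Here we keep the kernel and the flux law of \cite{SN} and change only the domain.

The closest spectral results concern $\mathcal{PT}$-symmetric Robin Laplacians. On an interval, the scalar problem to which we reduce our system is the one whose spectrum was shown to be real in \cite{KBZ}. Non-real eigenvalues occur for more general boundary conditions, see \cite{KS}. We also use the zeros of the Fourier transform of a domain. Their interlacing for concave profiles goes back to P\'olya \cite{Po}, and their distance from the origin is compared with Laplace eigenvalues in \cite{BLP}. We know of no earlier work that relates these zeros to the stability of a heat equation, or that classifies domains by such stability.

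We call a domain unconditionally stable if no choice of material constants and constant velocity gives an eigenvalue with positive real part. Boxes have this property (Theorem \ref{th:box}), and domains without a centre of symmetry do not (Theorem \ref{th:sym}). The main contribution is Theorem \ref{th:main}: among convex planar domains with simple Dirichlet spectrum, and more generally under Assumption \ref{as}, only rectangles have it. We have not been able to remove this spectral assumption. It holds on a dense set of symmetric convex domains, see Remark \ref{rem}.

The proof tunes the direction of the flow until a zero of the Fourier transform coincides with a Dirichlet frequency. Two eigenvalues then collide. For one of the two parities of the Dirichlet eigenfunction, the collision creates a growing mode unless a certain boundary integral vanishes. This is the familiar collision of eigenvalues of opposite Krein type, see \cite{LT} for the $\mathcal{PT}$-symmetric setting. We show that all these integrals can vanish only for rectangles and discs, and we exclude the disc by a separate computation.

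Section \ref{s2} states the problem. Section \ref{s3} contains the results valid in every dimension, and Section \ref{s4} treats convex planar domains. An example is given in Section \ref{s5}, and two auxiliary lemmas are proved in the Appendix.

\medskip\noindent{\bf Notations and definitions}. A domain is a bounded connected open set with Lipschitz boundary, and $n$ is its outward normal. Functions are complex valued, the product $a\cdot b$ on $\C^d$ is bilinear, and fractional powers are principal. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\oint$ for integration over $\partial\Omega$. Planar boundaries are oriented counterclockwise and $\nabla^\perp=(-\partial_2,\partial_1)$. A side is a maximal closed segment of positive length in $\partial\Omega$. We set
\[
\Phi(a)=\int_\Omega e^{2ia\cdot x}\,dx \qquad \forall\, a\in\C^d,
\]
and for real $a\ne0$ we denote the radial derivative of $\Phi$ by $\partial_r\Phi(a)$.

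\section{System model and problem statement}\label{s2}

Let $\Omega\subset\R^d$ be a domain, $\eta,\gamma,\kappa>0$ and $\nu\in\R^d$. With zero input, the model of \cite{SN} for the temperature $y$ and the memory variable $z$ becomes
\begin{align*}
&y_t=\operatorname{div}(\eta\nabla y+\nabla z-\nu y),\qquad z_t=-\kappa z+\gamma y &&\text{in }\Omega,\\
&(\eta\nabla y+\nabla z-\nu y)\cdot n=0 &&\text{on }\partial\Omega.
\end{align*}
The state space is $X=L^2(\Omega)\times H^1(\Omega)$. The sesquilinear form
\[
\big((y,z),(p,q)\big)\mapsto
\langle\eta\nabla y+\nabla z-\nu y,\nabla p\rangle_{L^2}-\langle\gamma y-\kappa z,q\rangle_{H^1}
\]
is continuous on $H^1(\Omega)\times H^1(\Omega)$ and satisfies G\aa rding's inequality. Let $-A$ be the associated operator on $X$. Then $A$ generates an analytic semigroup, and for $\Omega=(0,1)$ it is the state operator of \cite{SN}.

\begin{framed}
\begin{problem}\label{prob}
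Call $\Omega$ \emph{unconditionally stable} if, for all $\eta,\gamma,\kappa>0$ and all $\nu\in\R^d$, the operator $A$ has no eigenvalue with positive real part. Which domains are unconditionally stable?
\end{problem}
\end{framed}

The property is invariant under isometries of $\R^d$, so we may choose coordinates freely.

\section{Properties of the state operator $A$}\label{s3}

In Section \ref{s31} we reduce the eigenvalue equation to a scalar problem and treat boxes. In Section \ref{s32} we obtain growing modes from non-real zeros of $\Phi$.

\subsection{Spectral description of $A$}\label{s31}

Fix a unit vector $e\in\R^d$. For $\zeta,E\in\C$ let $\sigma_\zeta(x)=e^{2i\zeta\, e\cdot x}$ and define the symmetric bilinear form
\[
B_{\zeta,E}(f,p)=\int_\Omega\sigma_\zeta\,(\nabla f\cdot\nabla p-Efp)\,dx
\qquad\forall\, f,p\in H^1(\Omega).
\]
Let $\mathcal S_e$ be the set of pairs $(\zeta,E)$ for which $B_{\zeta,E}(f,\cdot)=0$ has a solution $f\neq0$. This equation is the weak form of
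\begin{equation}\label{scalar}
\Delta f+2i\zeta\, e\cdot\nabla f+Ef=0\ \text{ in }\Omega,\qquad \partial_nf=0\ \text{ on }\partial\Omega.
\end{equation}
The form $B_{\zeta,E}(f,\sigma_\zeta^{-1}p)$ is a compact perturbation of $\int(\nabla f\cdot\nabla p+fp)$. Hence $f\mapsto B_{\zeta,E}(f,\cdot)$ is Fredholm of index zero from $H^1(\Omega)$ to its dual. Put
\[
D(\lambda)=\eta+\frac{\gamma}{\lambda+\kappa}.
\]

\begin{framed}
\begin{lemma}\label{le:red}
(i) Let $\nu=|\nu|e$ and $\Re\lambda>0$. Then $\lambda$ is an eigenvalue of $A$ if and only if
$\big(|\nu|/(2iD(\lambda)),\,-\lambda/D(\lambda)\big)\in\mathcal S_e$.

(ii) If $(\zeta,c\,\zeta^{3/2})\in\mathcal S_e$ for some $c>0$ and some $\zeta\neq 0$ with $-\pi/2<\arg\zeta<0$, then $\Omega$ is not unconditionally stable.
\end{lemma}
\end{framed}

\begin{proof}
The eigenvalue equation says that $z=\gamma y/(\lambda+\kappa)$ and
\[
\int_\Omega\big((D(\lambda)\nabla y-\nu y)\cdot\nabla p+\lambda yp\big)\,dx=0\qquad\forall\,p\in H^1(\Omega).
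\]
Substituting $y=e^{\nu\cdot x/D(\lambda)}f$ gives (i).

For (ii), put $D_0=1/(i\zeta)$ and $\lambda=ic\,\zeta^{1/2}$. Then $0<-\arg D_0<\arg\lambda<\pi/2$. Choose $\kappa>0$ so small that $-\arg D_0<\arg(\lambda+\kappa)$. Now $D_0$ lies in the open cone spanned by $1$ and $1/(\lambda+\kappa)$, so $D_0=D(\lambda)$ for some $\eta,\gamma>0$. Apply (i) with $\nu=2e$.
\end{proof}

\begin{framed}
\begin{theorem}\label{th:box}
Every box $(0,L_1)\times\dots\times(0,L_d)$ is unconditionally stable.
\end{theorem}
\end{framed}

\begin{proof}
Suppose that $\lambda$ is an eigenvalue of $A$ with $\Re\lambda>0$, and fix $D=D(\lambda)$. By Lemma \ref{le:red}, $\lambda$ is an eigenvalue of the Neumann operator $\mathcal L=D\Delta+\nu\cdot\nabla$. The one-dimensional Neumann operators $\mathcal L_k=D\partial_k^2+\nu_k\partial_k$ have compact resolvent, and their eigenvalues are $0$ and
\[
-D\pi^2j^2/L_k^2-\nu_k^2/(4D),\qquad j\ge1.
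\]
Since $\Re D>0$, each $e^{\mathcal L_k}$ has spectral radius $1$. By Gelfand's formula, so does their tensor product $e^{\mathcal L}$. This contradicts $|e^\lambda|>1$.
\end{proof}

\subsection{Unconditional stability forces central symmetry}\label{s32}

\begin{framed}
\begin{theorem}\label{th:sym}
Let $\Omega\subset\R^d$ be a domain.

(i) Fix $\eta,\gamma,\kappa>0$ and $\nu\in\R^d$. Suppose that $\Re\lambda_0>0$ and
\[
\int_\Omega e^{\nu\cdot x/D(\lambda_0)}\,dx=0 .
\]
Then, for small $L>0$, the state operator on $L\Omega$ with velocity $\nu/L$ has an eigenvalue $\lambda_L$, and $\lambda_L\to\lambda_0$ as $L\to0$.

(ii) If $\Omega$ is unconditionally stable, then $\zeta\mapsto\Phi(\zeta e)$ has only real zeros for every unit vector $e\in\R^d$, and $\Omega$ is centrally symmetric.
\end{theorem}
\end{framed}

\begin{proof}
Constants solve \eqref{scalar} whenever $E=0$, and we first remove this trivial branch. Let $[p]$ be the mean value of $p$, and define $T(\zeta,E)$ from $H^1(\Omega)$ to its dual by
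\[
\big(T(\zeta,E)f\big)(p)=B_{\zeta,E}(f,p-[p])+[p]\int_\Omega\sigma_\zeta f .
\]
This is a holomorphic family of Fredholm operators of index zero. Since $B_{\zeta,E}(f,1)=-E\int\sigma_\zeta f$, a pair $(\zeta,E)$ with $E\ne0$ lies in $\mathcal S_e$ exactly when $T(\zeta,E)$ is not invertible. The operator $T(0,0)$ is invertible. By the analytic Fredholm theorem, so is $T(\zeta,0)$ for all $\zeta$ outside a discrete set.

If $\Phi(\zeta_0e)=0$, then $T(\zeta_0,0)1=0$. The determinant of a Schur complement gives a holomorphic function $\Xi$ near $(\zeta_0,0)$ that vanishes exactly where $T$ is not invertible, and $\zeta_0$ is an isolated zero of $\Xi(\cdot,0)$.

For (i), take $e=\nu/|\nu|$. After rescaling, Lemma \ref{le:red}(i) shows that the eigenvalues near $\lambda_0$ are the zeros of
\[
\lambda\mapsto\Xi\big(|\nu|/(2iD(\lambda)),\,-L^2\lambda/D(\lambda)\big).
\]
Hurwitz's theorem gives the claim.

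For (ii), the zeros of $\Phi(\zeta e)$ avoid the imaginary axis and are symmetric under $\zeta\mapsto-\bar\zeta$. If one of them is not real, then after replacing $e$ by $-e$ if necessary there is a zero $\zeta_0$ with $-\pi/2<\arg\zeta_0<0$. By Hurwitz's theorem $\Xi(\zeta,c\,\zeta^{3/2})$ has a zero near $\zeta_0$ for small $c>0$, which contradicts Lemma \ref{le:red}(ii). So all zeros are real, and they come in pairs $\pm\zeta_j$.

Place the centroid of $\Omega$ at the origin. Then $\Phi(\zeta e)$ has exponential type and zero derivative at $\zeta=0$, so Hadamard's theorem gives $\Phi(\zeta e)=|\Omega|\prod_j(1-\zeta^2/\zeta_j^2)$. Thus $\Phi$ is even on $\R^d$. The Lipschitz domains $\Omega$ and $-\Omega$ therefore agree up to a null set, and hence coincide.
\end{proof}

\section{Convex planar domains}\label{s4}

By Theorem \ref{th:sym} it remains to consider symmetric domains. In Sections \ref{s41} and \ref{s42}, $\Omega=-\Omega$ is a convex planar domain, so that $\Phi$ is real on $\R^2$. Let $(\psi_k)_{k\ge1}$ be a real orthonormal basis of Dirichlet eigenfunctions with
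\[
-\Delta\psi_k=\rho_k^2\psi_k,\qquad 0<\rho_1\le\rho_2\le\cdots,\qquad \psi_k(-x)=\epsilon_k\psi_k(x),\quad\epsilon_k=\pm1 .
\]
By convexity the Dirichlet Laplacian has domain $H^2\cap H^1_0$, see \cite[Theorem 3.2.1.2]{Gr}. Put $u_k=\rho_k^{-1}\partial_n\psi_k\in L^2(\partial\Omega)$.

\begin{framed}
\begin{assumption}\label{as}
Only finitely many Dirichlet eigenvalues of $\Omega$ have both an even and an odd eigenfunction.
\end{assumption}
\end{framed}

In Section \ref{s41} we derive a necessary condition for unconditional stability. In Section \ref{s42} we turn it into restrictions on $\partial\Omega$. Section \ref{s43} treats the disc and proves the main result.

\subsection{A resonance condition}\label{s41}

For $a\in\C^2$ and $x\in\partial\Omega$ define
\[
G_a(x)=\int_{x_*}^{x}e^{2ia\cdot x'}\,a\cdot n\,ds(x'),\qquad h_a(x)=e^{-ia\cdot x}G_a(x),
\]
where the integral runs along $\partial\Omega$ from a base point $x_*$. By the divergence theorem, the increment of $G_a$ over a full turn is $2i(a\cdot a)\Phi(a)$.

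\begin{framed}
\begin{proposition}\label{pr:res}
Let $\Omega$ be unconditionally stable, and suppose that all eigenfunctions for $\rho_k^2$ have the same parity. If $a\in\R^2$ satisfies
\[
|a|=\rho_k,\qquad\Phi(a)=0,\qquad\epsilon_k\,\partial_r\Phi(a)\ge0,
\]
then $\oint h_au_k\,ds=0$ for every choice of $x_*$.
\end{proposition}
\end{framed}

\begin{proof}
Write $\rho=\rho_k$ and $\epsilon=\epsilon_k$. Choose coordinates with $a=\rho e$, $e=(1,0)$, and put $\sigma=\sigma_\rho$. The indices $j,l$ below run over the $N$ eigenfunctions with frequency $\rho$.

\emph{Step 1: the kernel of $B_{\rho,0}$.} The equation $B_{\rho,0}(f,\cdot)=0$ says that $\sigma\nabla f$ is divergence free with zero normal trace. As $\Omega$ is simply connected, this means $\sigma\nabla f=\nabla^\perp\Psi$ with $\Psi\in H^1_0(\Omega)$. The field $\sigma^{-1}\nabla^\perp\Psi$ is a gradient if and only if $\operatorname{div}(\sigma^{-1}\nabla\Psi)=0$. For $\Psi=e^{i\rho x_1}\psi$ this is the equation $\Delta\psi+\rho^2\psi=0$. Hence the kernel has a basis consisting of $f_0=1$ and functions $f_j\in H^2(\Omega)$ with
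\[
\sigma\nabla f_j=\nabla^\perp\Psi_j,\qquad\Psi_j=e^{i\rho x_1}\psi_j .
\]

\emph{Step 2: two identities.} Test the equation for $\Psi_j$ with $x_1\Psi_l$ and symmetrize in $j$ and $l$. This gives
\begin{equation}\label{der}
\partial_\zeta B_{\zeta,0}(f_j,f_l)\big|_{\zeta=\rho}
=2i\int x_1\sigma^{-1}\nabla\Psi_j\cdot\nabla\Psi_l
=-i\int\sigma^{-1}\partial_1(\Psi_j\Psi_l)=2\rho\,\delta_{jl}.
\end{equation}
Next let $C_j=\int_\Omega\sigma f_j$. We have $\int\sigma\partial_1f_j=-\int\partial_2\Psi_j=0$. Along $\partial\Omega$ we have $df_j=e^{-i\rho x_1}\partial_n\psi_j\,ds$, and $G_a$ is single valued because $\Phi(a)=0$. Therefore
\begin{equation}\label{coup}
2i\rho^2C_j=\oint f_j\,dG_a=-\oint G_a\,df_j=-\rho\oint h_au_j\,ds .
\end{equation}
The functions $\overline{f_j(-x)}$ and $\epsilon f_j(x)$ have the same gradient. Since $\int\sigma=0$, it follows that $\overline{C_j}=\epsilon C_j$, and so $\sum C_j^2=\epsilon\sum|C_j|^2$.

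\emph{Step 3: splitting.} The symmetric Fredholm form $B_{\rho,0}$ is invertible on a closed complement of its kernel. For $(\zeta,E)$ near $(\rho,0)$, let $M$ be the corresponding Schur complement of $B_{\zeta,E}$ in the basis of Step 1. Then $(\zeta,E)\in\mathcal S_e$ if and only if $\det M=0$. We have $B_{\zeta,E}(1,p)=-E\int\sigma_\zeta p$ and $B_{\zeta,E}(f_j,\cdot)=O(|\zeta-\rho|+|E|)$. Together with \eqref{der} this gives
\begin{align*}
M_{00}&=-E\,\big(\Phi(\zeta e)+O(|E|)\big),\\
M_{0j}=M_{j0}&=-E\,\big(C_j+O(|\zeta-\rho|+|E|)\big),\\
M_{jl}&=2\rho(\zeta-\rho)\delta_{jl}+O(|\zeta-\rho|^2+|E|).
\end{align*}
Let $\Phi_r(\zeta-\rho)^r$ be the leading Taylor term of $\Phi(\zeta e)$ at $\rho$, where $r\ge1$ and $\Phi_r$ is real. Substitute $\zeta=\rho+\delta s$ and $E=\delta^{r+1}\zeta^{3/2}$. As $\delta\downarrow0$, locally uniformly in $s\in\C$,
\[
-\frac{\det M}{E\,\delta^{N+r}}\longrightarrow(2\rho s)^{N-1}\Big(2\rho\,\Phi_rs^{r+1}+\epsilon\rho^{3/2}\sum|C_j|^2\Big).
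\]
Suppose that some $C_j\ne0$. Then the limit has a root with $\Im s<0$. This is clear for $r\ge2$, and for $r=1$ it follows from $\epsilon\Phi_1>0$. Hurwitz's theorem and Lemma \ref{le:red}(ii) now contradict unconditional stability. So all $C_j$ vanish, and \eqref{coup} completes the proof.
\end{proof}

\subsection{Restrictions on the boundary}\label{s42}

We apply Proposition \ref{pr:res} at high frequency, where Assumption \ref{as} supplies its parity hypothesis. For $\rho\ge1$ and $v\in H^2\cap H^1_0$ set
\[
\|v\|_\rho=\|v\|+\rho^{-1}\|(\Delta+\rho^2)v\| .
\]
Let $\rho\to\infty$, possibly along a sequence. Numbers $c_k$, which may depend on $\rho$, are called \emph{negligible} if $\sum_{|\rho_k-\rho|\le T}|c_k|^2\to0$ for every $T>0$.

We use two observations repeatedly. First, let $g_b\in L^2(\partial\Omega)$ be holomorphic in $b\in\C^2$ and locally bounded uniformly in $\rho$, and let $b_k$ be bounded for $|\rho_k-\rho|\le T$. By Lemma \ref{le:hf}(i) and (ii), the numbers $\oint g_{b_k}u_k$ change by negligible amounts if $g_b$ is changed by a holomorphic family tending to zero locally uniformly, or if the $b_k$ are changed uniformly by $o(1)$.

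Second, suppose that $\Im a$ is bounded, $|a_1|\to\infty$ and $a_2/a_1\to0$. Then, for each $c>0$,
\begin{equation}\label{osc}
G_a\text{ has increments }O(1)\text{ on arcs where }|n_2|\ge c .
\end{equation}
Indeed, if $\mathbf t$ is the unit tangent, then $dG_a=\frac{a\cdot n}{2i\,a\cdot\mathbf t}\,d(e^{2ia\cdot x})$. By convexity the coefficient is bounded and has bounded variation on such an arc, so we can integrate by parts.

\begin{framed}
\begin{proposition}\label{pr:point}
Let $\Omega$ be unconditionally stable and satisfy Assumption \ref{as}. If $p\in\partial\Omega$ is not a corner and lies on no side, then $p$ is parallel to $n(p)$.
\end{proposition}
\end{framed}

\begin{proof}
Take $n(p)=e=(1,0)$, and suppose that $p_2\ne0$.

\emph{Step 1: the contribution of $p$.} Let $\Gamma$ be the arc on which $n_1>0$, so that $n_1ds=dx_2$ is a positive measure on it. Put
\[
I(\rho)=\int_\Gamma e^{2i\rho x_1}dx_2,\qquad S(t)=\int_{\Gamma\cap\{p_1-x_1\le t\}}dx_2 .
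\]
The function $S$ is concave and nondecreasing, and $S(t)/t\to\infty$ as $t\to0$ because $p$ is not a corner. On each of the two branches of $\Gamma$ where $p_1-x_1\ge1/\rho$, the slope $|dx_2/dx_1|$ is monotone and at most $\rho S(1/\rho)$. Integrating by parts there gives
\begin{equation}\label{cap}
\Big|\int_{\Gamma'}e^{2i\rho x_1}dx_2\Big|\le CS(1/\rho)
\end{equation}
for all $\rho>0$ and all subarcs $\Gamma'\subset\Gamma$.

Choose $\varphi\in C_c^\infty(\R)$ with $\int\varphi=0$ and $\varphi\ge\mathbf 1_{[0,1]}$ on $[0,\infty)$, and write $\varphi(t)=\int\hat\varphi(s)e^{-2ist}ds$. Then
\[
1\le\frac1{S(1/\rho)}\int_\Gamma\varphi\big(\rho(p_1-x_1)\big)dx_2
\le\int_\R|\hat\varphi(s)|\,\frac{|I(\rho|s|)|}{S(1/\rho)}\,ds .
\]
By \eqref{cap} and concavity, the last integrand is at most $C|\hat\varphi(s)|\max(1,|s|^{-1})$. This is integrable since $\hat\varphi(0)=0$. Dominated convergence therefore excludes $I(\rho)=o(S(1/\rho))$. From now on let $\rho\to\infty$ along a sequence with $|I(\rho)|\ge cS(1/\rho)$ and $I(\rho)/|I(\rho)|\to e^{i\theta}$. In particular $\rho|I(\rho)|\to\infty$.

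\emph{Step 2: the resonances.} Let $a=\rho e+b$ with $b$ in a compact subset of $\C^2$, and put $\vartheta=\theta+2b\cdot p$. Consider $G_a/(\rho|I(\rho)|)$. It is bounded by \eqref{cap}, and by \eqref{osc} its increments on arcs away from $\pm p$ tend to zero. On an arc of length $\delta$ about $\pm p$, replacing $e^{2ib\cdot x}$ by $e^{\pm2ib\cdot p}$ causes an error $O(\delta)$, by \eqref{cap} and integration by parts. Hence this function converges in $L^2(\partial\Omega)$, locally uniformly in $b$, to a step function with jumps $e^{i\vartheta}$ at $p$ and $-e^{-i\vartheta}$ at $-p$. Taking the full increment gives
\[
\rho\,\Phi(\rho e+b)/|I(\rho)|\longrightarrow\sin\vartheta ,
\]
and by holomorphy the derivatives in $b$ converge too.

Since $p_2\ne0$, for $|\rho_k-\rho|\le T$ the line $\vartheta=0$ crosses the circle $|a|=\rho_k$ transversally at a point $a^k=\rho e+O(1)$. So $\Phi$ has a zero on this circle at distance $o(1)$ from $a^k$, and $\partial_r\Phi>0$ there because $p_1>0$. Let $\Gamma_0$ be the arc from $p$ to $-p$ and take $x_*\notin\Gamma_0$. By Proposition \ref{pr:res},
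\begin{equation}\label{half}
\text{the numbers }\int_{\Gamma_0}e^{-ia^k\cdot x}u_k\,ds\ \text{ with }\epsilon_k=1\text{ are negligible.}
\end{equation}

\emph{Step 3: the contradiction.} Let $a^0=\rho e+O(1)$ be the point of the line $\vartheta=0$ with $|a^0|=\rho$. Let $\Omega_0$ be the half of $\Omega$ bounded by $\Gamma_0$ and the chord $[-p,p]$, and let $n'$ be its outward normal on the chord. Define
\[
\Lambda v=\rho^{-1}\int_{[-p,p]}e^{-ia^0\cdot x}\big(\partial_{n'}v+i(a^0\cdot n')v\big)\,ds .
\]
Green's formula gives
\[
\rho\Lambda v=\int_{\Omega_0}e^{-ia^0\cdot x}(\Delta+\rho^2)v\,dx-\int_{\Gamma_0}e^{-ia^0\cdot x}\partial_nv\,ds,
\]
so $|\Lambda v|\le C\|v\|_\rho$ by Lemma \ref{le:hf}(i). We have $a^k\cdot x=a^0\cdot x$ on the chord. Green's formula for $\psi_k$ and $e^{-ia^k\cdot x}$ therefore gives
\[
\rho\Lambda\psi_k=-\rho_k\int_{\Gamma_0}e^{-ia^k\cdot x}u_k\,ds-i(a^k-a^0)\cdot n'\int_{[-p,p]}e^{-ia^0\cdot x}\psi_k\,ds .
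\]
The $L^2$ norm of $v$ on the chord is at most $C\|v\|^{1/2}\|\nabla v\|^{1/2}\le C\rho^{1/2}\|v\|_\rho$. So the last term is negligible after division by $\rho$. By \eqref{half}, the numbers $\Lambda\psi_k$ with $\epsilon_k=1$ are negligible.

Take an even $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$ and $\chi(0)>0$, and let $\phi=\chi\cos(a^0\cdot x)$. Lemma \ref{le:hf}(iii) gives $\Lambda\phi\to0$. Direct computation gives $\Lambda\phi\to i(e\cdot n')\int_{[-p,p]}\chi\,ds$, which is nonzero because $p_2\ne0$.
\end{proof}

\begin{framed}
\begin{proposition}\label{pr:side}
Let $\Omega$ be unconditionally stable and satisfy Assumption \ref{as}. Then the two endpoints of each side are equidistant from the origin.
\end{proposition}
\end{framed}

\begin{proof}
Otherwise we can choose coordinates so that a side is
\[
\Sigma=\{w/2\}\times[m-\ell/2,\,m+\ell/2],\qquad w,\ell,m>0.
\]
Regard $g\in L^2(\Sigma)$ as a function of $x_2$, extended by zero. Put $\check g(x_2)=g(-x_2)$ and $q_k(g)=\int_\Sigma gu_k\,ds$. For $t>0$ let $m_k(t)=\sqrt{4\pi}\,t^{3/2}\rho_k^2e^{-t\rho_k^2}$. Summing over unit intervals shows that
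\begin{equation}\label{mean}
\limsup_{t\to0}\sum_km_k(t)|c_k|\le C\limsup_{\rho\to\infty}\sum_{|\rho_k-\rho|\le1}|c_k| .
\end{equation}

\emph{Step 1: two averages.} We claim that, for $g,g_1\in L^2(\Sigma)$ and $t\to0$,
\begin{align}
\sum_km_k(t)\,q_k(g)q_k(g_1)&\to\int gg_1,\label{av1}\\
-\sum_km_k(t)\,\epsilon_ke^{iw\rho_k}q_k(g)q_k(g_1)&\to\int\check gg_1.\label{av2}
\end{align}
By \eqref{mean} and Lemma \ref{le:hf}, we may assume that $g$ and $g_1$ are smooth and supported away from the endpoints of $\Sigma$.

The Dirichlet heat kernel of $\Omega$ lies between that of the half-plane $x_1<w/2$ and that of a thin rectangle in $\Omega$ with one side on $\Sigma$ covering both supports. All three kernels vanish on that side, so their mixed normal derivatives there are ordered in the same way. After multiplication by $\sqrt{4\pi}\,t^{3/2}$, the derivative for the half-plane is $(4\pi t)^{-1/2}e^{-(x_2-x_2')^2/4t}$. By the method of images, the same holds for the rectangle on the supports, up to exponentially small terms. This proves \eqref{av1}.

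For \eqref{av2} we may assume further that $g$ is supported either in $\{|x_2|<\ell/2-m\}$ or in $\{x_2>|\ell/2-m|\}$. In the first case $g(x_2)e^{i\rho_kx_1}$ vanishes on $\partial\Omega$ outside $\pm\Sigma$, and Green's formula gives
\[
e^{iw\rho_k/2}q_k(g)+\epsilon_ke^{-iw\rho_k/2}q_k(\check g)=-\rho_k^{-1}\int_\Omega g''(x_2)e^{i\rho_kx_1}\psi_k\,dx .
\]
The right side is negligible by Lemma \ref{le:hf}(ii), so \eqref{av2} follows from \eqref{av1}.

In the second case $\int\check gg_1=0$, and the support of $g$ is at distance greater than $w$ from $-\Sigma$. Put $c_k=\rho_k^2\epsilon_kq_k(g)q_k(g_1)$. By finite speed of propagation for the Dirichlet wave equation, the tempered distribution $\sum c_k\cos(\rho_ks)$ vanishes near $s=w$. Apply a smooth Fourier multiplier equal to $0$ on $(-\infty,0]$ and to $2$ on $[\rho_1,\infty)$. It does not enlarge singular supports, so $\sum c_ke^{i\rho_ks}$ is smooth near $s=w$. Its Gaussian means $\sum c_ke^{iw\rho_k}e^{-t\rho_k^2}$ therefore stay bounded, which proves \eqref{av2}.

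\emph{Step 2: a measure on the unit circle.} On $\Sigma$ let $g_0=\cos(\pi(x_2-m)/\ell)\ge0$, and put
\[
\theta=2\pi m/\ell,\qquad X_k=w\rho_k+\theta,\qquad\omega_k=-\epsilon_ke^{iX_k}.
\]
Let $\mu$ be a weak limit point, as $t\to0$, of the measures $\sum m_k(t)q_k(g_0)^2\delta_{\omega_k}$. By Step 1, $\mu$ has mass $\int g_0^2$ and $\int\omega\,d\mu=e^{i\theta}\int\check g_0g_0$. We have $0\le\int\check g_0g_0<\int g_0^2$, and this integral vanishes unless $0<\theta<\pi$. Hence
\begin{equation}\label{mom}
\int\Im\omega\,d\mu\ge0,\qquad\Big|\int\omega\,d\mu\Big|<\int d\mu .
\end{equation}

\emph{Step 3: the resonances.} Let $x_*$ be the lower end of $\Sigma$, and let $a=(\rho,0)+O(1)$ be complex. By \eqref{osc}, applied outside short arcs next to the endpoints, $G_a/\rho$ has increments $o(1)$ off $\pm\Sigma$. On $\pm\Sigma$ it is explicit, and we obtain
\begin{equation}\label{flat}
\rho\,\Phi(a)=\sin(wa_1+2ma_2)\,\frac{\sin\ell a_2}{a_2}+o(1).
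\end{equation}
At $a=(\rho_k,\pi/\ell)$ the leading term $h$ of $h_a/\rho$ equals $-i(\ell/\pi)e^{iX_k/2}g_0$ on $\Sigma$, satisfies $h(-x)=-\overline{h(x)}$, and vanishes off $\pm\Sigma$. Thus
\begin{equation}\label{lead}
\Big|\oint hu_k\,ds\Big|=\frac\ell\pi\,|q_k(g_0)|\,|1-\omega_k| .
\end{equation}
Parametrize the circle $|a|=\rho_k$ near this point by $a_2=\pi/\ell+s$, $|s|<\pi/\ell$. The function $W(a)=2\sup_\Omega a\cdot x$ satisfies there
\[
W(a)=X_k+\pi+(2m+\ell)s+o(1).
\]
For small $\delta>0$, let $U_\delta$ be the open arc of points within arc distance $\delta$ of the closed upper half of the unit circle. If $\omega_k\in U_\delta$, then $X_k+\pi$ is within $\delta$ of an interval $[j\pi,(j+1)\pi]$ with $(-1)^j=\epsilon_k$. For large $k$ our parametrized arc crosses the ring $j\pi\le W\le(j+1)\pi$, with $|s|$ bounded away from $\pi/\ell$. By Lemma \ref{le:pol}(ii) and Proposition \ref{pr:res}, the crossing contains a point, with parameter $s_k$, at which $\Phi(a)=0$ and $\oint h_au_k=0$.

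We claim that $s_k\to0$ as $k\to\infty$ and $\delta\to0$. By \eqref{flat}, any limit point $(X,s)$ of $(X_k+\pi-j\pi,s_k)$ satisfies
\[
X\in[0,\pi],\qquad X+(2m+\ell)s\in[0,\pi],\qquad\sin(X+2ms)\sin\ell s=0 .
\]
If $s\ne0$, the first two conditions give $0<X+2ms<\pi$ and $0<|\ell s|<\pi$, which contradicts the third. This proves the claim.

It now follows from \eqref{lead}, Lemma \ref{le:hf}(ii) and \eqref{mean} that $\int_{U_\delta}|1-\omega|^2d\mu\to0$ as $\delta\to0$. So $\mu$ is carried by $\{\Im\omega<0\}\cup\{1\}$. The first inequality in \eqref{mom} forces $\mu$ to be concentrated at $1$, and this contradicts the second.
\end{proof}

\begin{framed}
\begin{proposition}\label{pr:rect}
Let $\Omega$ be unconditionally stable and satisfy Assumption \ref{as}. Suppose that $\Omega$ lies in a disc centred at the origin whose boundary contains both endpoints of a side. Then $\Omega$ is a rectangle.
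\end{proposition}
\end{framed}

\begin{proof}
Write the side as $\Sigma=\{w/2\}\times[-\ell/2,\ell/2]$, and let $Q\subset\Omega$ be the open rectangle between $\Sigma$ and $-\Sigma$. The circle is transversal to $\Sigma$ at its endpoints, so by convexity $|n_2|\ge c>0$ off $\pm\Sigma$. Suppose that $\Omega\ne Q$. By convexity and symmetry, $\Omega$ then contains the chord $(-w/2,w/2)\times\{\ell/2\}$. Let $\rho\to\infty$ with $w\rho\in2\pi\mathbb N$.

\emph{Step 1: a bound on the chord.} For $b\in\C$ define
\[
\Lambda_b^\pm v=\rho^{-1/4}U(\ell/2),\qquad U(x_2)=\int_{-w/2}^{w/2}v(x_1,x_2)e^{\pm i(\rho+b)x_1}dx_1 .
\]
Since $v$ vanishes on $\pm\Sigma$, for $|x_2|<\ell/2$ we have
\[
U''=\int_{-w/2}^{w/2}\big(\Delta v+(\rho+b)^2v\big)e^{\pm i(\rho+b)x_1}dx_1-\Big[\partial_1v\,e^{\pm i(\rho+b)x_1}\Big]_{-w/2}^{w/2}.
\]
So $\|U\|_{L^2}\le C\|v\|$ and, by Lemma \ref{le:hf}(i), $\|U''\|_{L^2}\le C\rho\|v\|_\rho$. The inequality $\|U\|_{L^\infty}\le C\|U\|_{L^2}^{3/4}\|U\|_{H^2}^{1/4}$ gives $|\Lambda_b^\pm v|\le C\|v\|_\rho$, locally uniformly in $b$.

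\emph{Step 2: the resonances.} Fix $\tau\in\R$ and signs $\epsilon,\alpha\in\{\pm1\}$, and let
\[
J=\{k:\ \epsilon_k=\epsilon,\ |\rho_k-\rho-\tau|\le\pi/(8w)\}.
\]
Fix $s>0$ with $\alpha\sin(w(\tau-s))\ge1/\sqrt2$. Choose an integer $j$ with $(-1)^j=\alpha\epsilon$ and $\xi:=j\pi/\ell=\sqrt{2\rho s}+O(1)$. For $k\in J$ let $a^k=(\sqrt{\rho_k^2-\xi^2},\,\xi)$. Then $a_1^k=\rho_k-s+o(1)$, so $\alpha\sin(wa_1^k)\ge1/3$ for large $\rho$.

For complex $a$ at bounded distance from these points, \eqref{osc} gives
\[
(a\cdot a)\Phi(a)=\frac{a_1}{a_2}\sin(wa_1)\sin(\ell a_2)+O(1),
\]
where $a_1/a_2$ is of order $\rho^{1/2}$. Hence $\Phi$ has a zero $a$ on the circle $|a|=\rho_k$ within $O(\rho^{-1/2})$ of $a^k$. At this zero $W(a)=wa_1+\ell a_2$, so $\epsilon\sin W(a)>0$. Lemma \ref{le:pol}(i) and Proposition \ref{pr:res} give $\oint h_au_k=0$ there.

Let $x_*$ be the lower end of $\Sigma$. The holomorphic family $(a_2/a_1)h_a$ is bounded, and the part of it that comes from integration off $\pm\Sigma$ is $O(\rho^{-1/2})$. At $a=a^k$ the remaining part vanishes off $\pm\Sigma$, and on $\pm\Sigma$ it equals $e^{-i\xi\ell/2}\Theta_k$ with
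\[
\Theta_k=e^{ia_1^kx_1}\sin\big(\xi(x_2+\ell/2)\big).
\]
Lemma \ref{le:hf}(ii) therefore yields $\sum_{k\in J}\big|\int_{\Sigma\cup-\Sigma}\Theta_ku_k\,ds\big|^2=O(\rho^{-1})$. Since $(\Delta+\rho_k^2)\Theta_k=0$, Green's formula on $Q$ and the parity of $\psi_k$ give
\[
\rho_k\int_{\Sigma\cup-\Sigma}\Theta_ku_k\,ds=\epsilon\,\xi\rho^{1/4}\,(\alpha\Lambda_b^+-\Lambda_b^-)\psi_k,\qquad b=a_1^k-\rho .
\]
With these values of $b$ we get $\sum_{k\in J}|(\alpha\Lambda_b^+-\Lambda_b^-)\psi_k|^2=O(\rho^{-1/2})$.

\emph{Step 3: analytic continuation.} For $k\in J$ and $s\in\C$ put
\[
F_k(s)=\big(\alpha\Lambda^+_{\rho_k-\rho-s}-\Lambda^-_{\rho_k-\rho-s}\big)\psi_k .
\]
By Step 1 and Lemma \ref{le:hf}(ii), the entire $\ell^2$-valued function $F=(F_k)_{k\in J}$ is locally bounded uniformly in $\rho$. By Step 2 it tends to zero at every point of a real interval. Vitali's theorem, applied to its pairings with arbitrary unit vectors depending on $\rho$, shows that $F\to0$ locally uniformly. By Cauchy's formula, $\sum_{k\in J}\sup_{|s|\le T}|F_k(s)|^2\to0$ for every $T$.

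Evaluate at $s=\rho_k-\rho$ and add the results for $\alpha=\pm1$. Since $\tau$ and $\epsilon$ were arbitrary, the numbers $\Lambda_0^-\psi_k$ are negligible. Now take $\chi\in C_c^\infty(-w/2,w/2)$ with $\chi\ge0$ and $\chi(0)>0$. For large $\rho$ the function
\[
\phi=\rho^{1/4}\chi(x_1)\,\chi\big(\sqrt\rho\,(x_2-\ell/2)\big)e^{i\rho x_1}
\]
is supported in $\Omega$ and satisfies the bounds in Lemma \ref{le:hf}(iii). Hence $\Lambda_0^-\phi\to0$. But $\Lambda_0^-\phi=\chi(0)\int\chi>0$.
\end{proof}

\subsection{The disc and the main result}\label{s43}

For the disc the zeros of $\Phi$ do not depend on the direction, so they cannot be tuned. We use a near coincidence of two Neumann eigenvalues instead.

\begin{framed}
\begin{proposition}\label{pr:disc}
A disc is not unconditionally stable.
\end{proposition}
\end{framed}

\begin{proof}
The hypothesis of Lemma \ref{le:red}(ii) is invariant under dilations, so we take the unit disc. With $F=e^{i\zeta x_1}f$ and $\rho^2=E+\zeta^2$, problem \eqref{scalar} becomes $\Delta F+\rho^2F=0$ with $\partial_rF=i\zeta\cos\theta\,F$ on $r=1$. We look for
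\[
F=\sum_{j\ge1}i^jc_j\frac{J_j(\rho r)}{J_j(\rho)}\sin j\theta .
\]
With $\beta_j=\rho J_j'(\rho)/J_j(\rho)$ and $c_0=0$, the boundary condition reads
\begin{equation}\label{rec}
\beta_jc_j=\tfrac\zeta2\,(c_{j-1}-c_{j+1}),\qquad j\ge1 .
\end{equation}
Let $\tau=\zeta^2/4$, and let $\mathcal B$ be the real box $5.3\le\rho\le5.4$, $0\le\zeta\le\sqrt8$. On this $\rho$-interval no $J_j$ with $j\ge1$ vanishes, each $\beta_j$ is strictly decreasing, and $\beta_j>0$ for $j\ge5$. The values of $J_0$ and $J_1$ in \cite[Table 9.1]{AS}, with $\beta_1=\rho J_0/J_1-1$ and $\beta_{j+1}=\rho^2/(j-\beta_j)-j-1$, give the following rounded values.
\[
\begin{array}{|c|c|c|c|c|c|c|}\hline
\rho&\beta_1&\beta_2&\beta_3&\beta_4&\beta_5&\beta_6\\\hline
5.3&0.161&31.49&-3.952&0.040&2.094&3.666\\\hline
5.4&-0.356&19.51&-4.665&-0.196&1.950&3.560\\\hline
\end{array}
\]
The zero $5.317\ldots$ of $\beta_4$ precedes the zero $5.331\ldots$ of $\beta_1$, see \cite[Table 9.5]{AS}.

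On $\mathcal B$, the equations \eqref{rec} with $j\ge5$ have a positive diagonal $\beta_j=j+O(1)$ and a bounded skew-symmetric remainder. Given $c_4$, they therefore have a unique solution with $(jc_j)\in\ell^2$, holomorphic in a complex neighbourhood of $\mathcal B$. The resulting series $F$ converges in $H^1$. We have $\frac\zeta2c_5=Rc_4$, where on $\mathcal B$
\[
R=\cfrac{\tau}{\beta_5+\cfrac{\tau}{\beta_6+\cdots}}\ \ge\ \frac{\tau}{\beta_5+\tau/\beta_6}\ \ge\ \frac{\tau}{2.67}.
\]
The determinant of the first four equations, divided by $\beta_2\beta_3+\tau\neq0$, is
\[
\Xi=PQ+\frac{\tau^3}{(\beta_2\beta_3+\tau)^2},\quad
P=\beta_1+\frac{\tau}{\beta_2+\tau/\beta_3},\quad
Q=\beta_4+R+\frac{\tau}{\beta_3+\tau/\beta_2}.
\]
Each zero of $\Xi$ gives a point of $\mathcal S_e$. On $\mathcal B$ the table yields $P\le\beta_1+0.11$ and $Q\ge\beta_4+\tau/2.67-\tau/3.84\ge\beta_4+0.11\tau$. Hence
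\begin{equation}\label{edges}
P<0\ \text{ if }\rho=5.4,\qquad Q>0\ \text{ if }\rho=5.3\text{ or }\tau=2 .
\end{equation}

Let $Z$ be the zero set of $\Xi$ in $\mathcal B$. On $Z$ we have $PQ\le0$. Also $P$ and $Q$ have no common zero on $Z$, since this would require $\tau=\beta_1=\beta_4=0$. So $K=Z\cap\{P\ge0\ge Q\}$ is compact and relatively open in $Z$. It contains the point where $\zeta=\beta_4=0$, and it avoids the three edges in \eqref{edges}.

The function $c=\zeta E^{-2/3}$, where $E=\rho^2-\zeta^2>0$, attains its maximum $c_*$ over $K$ at a point with $E=E_*$. Regard $\Xi$ as a holomorphic function of $(E,c)$. The function $\Xi(\cdot,c_*)$ does not vanish identically, since otherwise $K$ would contain an arc of the curve $c=c_*$ reaching one of the three edges. By Hurwitz's theorem, $\Xi(\cdot,c)$ has a zero $E$ near $E_*$ when $c$ is slightly larger than $c_*$. A real zero would give a point of $K$ and contradict maximality. So $E$ is not real, and by conjugation we may take $\Im E<0$. Lemma \ref{le:red}(ii) applies with $\zeta=cE^{2/3}$.
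\end{proof}

We can now give our main result on Problem \ref{prob}.

\begin{framed}
\begin{theorem}\label{th:main}
Let $\Omega$ be a convex planar domain. If $\Omega$ is centrally symmetric, let Assumption \ref{as} hold, as it does when the Dirichlet spectrum is simple. Then $\Omega$ is unconditionally stable if and only if it is a rectangle.
\end{theorem}
\end{framed}

\begin{proof}
Rectangles are unconditionally stable by Theorem \ref{th:box}. Conversely, let $\Omega$ be unconditionally stable. By Theorem \ref{th:sym} we may assume that $\Omega=-\Omega$.

The boundary has at most countably many corners and sides, and $|x|^2$ is a Lipschitz function of arc length. By Proposition \ref{pr:point} its derivative vanishes almost everywhere off the sides. By Proposition \ref{pr:side} this derivative has integral zero over each side. Hence all boundary points outside the relative interiors of the sides lie on one circle centred at the origin. These points include all extreme points, so $\Omega$ lies inside the circle.

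If there were no side, $\Omega$ would be a disc, contrary to Proposition \ref{pr:disc}. So there is a side, and $\Omega$ is a rectangle by Proposition \ref{pr:rect}.
\end{proof}

\begin{remark}\label{rem}
Assumption \ref{as} holds on a dense set. Along a real-analytic family of uniformly bi-Lipschitz deformations the Dirichlet eigenvalues vary analytically. So if one member has simple spectrum, all but countably many do \cite[Lemma 2.1 and Corollary 2.2]{HJ}. Let $N_0$ be any norm on $\R^2$, and let $N_1$ be a norm whose unit ball is a rectangle with irrational squared side ratio. The result applies to the unit balls of $N_s=(1-s)N_0+sN_1$, through the maps $x\mapsto xN_0(x)/N_s(x)$.

The same argument can be applied to the even and odd eigenvalues separately. For the disc these never coincide, by Siegel's theorem that Bessel functions of distinct nonnegative integer orders have no common positive zero \cite[Section 15.28]{Wa}. Hence ellipses are not unconditionally stable, except possibly for countably many eccentricities.
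\end{remark}

\section{Example}\label{s5}

Let $\Omega=(0,1)^2\cup\big([1,2)\times(0,\delta)\big)$ with $0<\delta<1$, and let $\nu=(\nu_1,0)$ with $\nu_1>0$. For $Z=\nu_1/D(\lambda)$,
\[
\int_\Omega e^{Zx_1}dx=\frac{e^Z-1}{Z}\,(1+\delta e^Z),
\]
which vanishes at $Z=\log(1/\delta)+(2j+1)\pi i$, $j\in\mathbb Z$. The map $\lambda\mapsto Z$ takes the right half-plane bijectively onto a disc centred on the positive real axis. The ratio of its radius to its centre is $\gamma/(\gamma+2\eta\kappa)$. Choose $\nu_1$ so that the centre is $\log(1/\delta)$. Then the number of zeros in the disc tends to infinity as $\delta\to0$. By Theorem \ref{th:sym}(i), for any fixed $\eta,\gamma,\kappa>0$, however weak the memory, a suitable L-shaped domain and velocity give arbitrarily many unstable eigenvalues.

For the values $\eta=\kappa=0.01$ and $\gamma=\nu_1=1$ used in \cite[Section 5]{SN}, take $\delta=1/2$ and $Z=\log2\pm\pi i$. Then
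\[
\lambda_0=\frac{Z}{1-0.01Z}-0.01\approx0.59\pm3.18\,i .
\]
So the state operator on $L\Omega$ with velocity $(1/L,0)$ has a pair of unstable eigenvalues that converge to these values as $L\to0$.

\section{Conclusion}

The absence of growing modes found in \cite{SN} extends to boxes. It fails, for suitable parameters, on every domain without a centre of symmetry and on the disc. It also fails on every symmetric convex planar domain that satisfies Assumption \ref{as} and is not a rectangle. On such domains a feedback design for this model may have to remove a genuine open-loop instability.

Assumption \ref{as} is used only to prevent cancellation between even and odd eigenfunctions in the sum $\sum C_j^2$ of Proposition \ref{pr:res}. Whether Theorem \ref{th:main} holds without it remains open, as does the classification of symmetric domains that are not convex or have dimension at least three.

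\appendix
\section{Appendix}

In both lemmas $\Omega=-\Omega$ is a convex planar domain. The first is a form of P\'olya's interlacing theorem \cite{Po}, see also \cite[Lemma 4.8]{BLP}. Recall that $W(a)=2\sup_\Omega a\cdot x$.

\begin{framed}
\begin{lemma}\label{le:pol}
(i) If $a\in\R^2$, $\Phi(a)=0$ and $\sin W(a)\ne0$, then $\partial_r\Phi(a)\sin W(a)>0$.

(ii) Let $j\ge1$. Every path in the ring $j\pi\le W\le(j+1)\pi$ that joins its two boundary curves contains a point $a$ with $\Phi(a)=0$ and $(-1)^j\partial_r\Phi(a)\ge0$.
\end{lemma}
\end{framed}

\begin{proof}
Parametrize a ray by $t=W(a)$. On it $\Phi(a)=\varphi(t)=\int_{-1}^1S(s)\cos(ts)\,ds$, where the rescaled chord length $S$ is even and concave. On $(0,1)$ write $-S'(s)=\mu([0,s])$ with a measure $\mu\ge0$. Integration by parts gives
\[
c_j:=(-1)^{j-1}\varphi(j\pi)=\frac2{j^2\pi^2}\int\big(1-(-1)^j\cos j\pi s\big)\,d\mu(s)\ge0 .
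\]
Expanding $S$ in its Fourier series yields
\[
\frac{t\varphi(t)}{\sin t}=\varphi(0)-\sum_{j\ge1}\frac{2c_jt^2}{t^2-j^2\pi^2}.
\]
Either the right side is the positive constant $\varphi(0)$, or its derivative is positive for all $t>0$ outside $\pi\mathbb N$. This proves (i).

For (ii), add $\delta(1-s^2)$ to $S$ on every ray, where $\delta>0$. All $c_j$ become positive, so the modified $\Phi$ has opposite signs on the two boundary curves. It therefore vanishes at a point of the path in the open ring. By the argument for (i), its radial derivative there has the sign $(-1)^j$. Let $\delta\to0$ and take a limit point.
\end{proof}

The second lemma rests on Rellich's identity, as does the quasi-orthogonality of normal derivatives in \cite{BH}.

\begin{framed}
\begin{lemma}\label{le:hf}
(i) For $\rho\ge1$ and $v\in H^2\cap H^1_0$ we have $\|\nabla v\|+\|\partial_nv\|_{L^2(\partial\Omega)}\le C\rho\|v\|_\rho$.

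(ii) Let the linear functionals $\Lambda_b$ depend holomorphically on $b$ in an open set $\mathcal O\subset\C^m$, with $|\Lambda_bv|\le M\|v\|_\rho$. For $T>0$ and compact $\mathcal K\subset\mathcal O$,
\[
\sum_{|\rho_k-\rho|\le T}\ \sup_{b\in\mathcal K}\big(|\Lambda_b\psi_k|^2+|\nabla_b\Lambda_b\psi_k|^2\big)\le C(T,\mathcal K,\mathcal O)\,M^2 .
\]

(iii) Let a linear functional $\Lambda$ and $\phi\in C_c^\infty(\Omega)$ depend on $\rho\to\infty$. Suppose that $|\Lambda v|\le C\|v\|_\rho$ and $\|(\Delta+\rho^2)^j\phi\|\le C\rho^j$ for $j=0,1,2$. If the numbers $\Lambda\psi_k$ are negligible, then $\Lambda\phi\to0$. For even $\phi$ this is needed only for the indices with $\epsilon_k=1$.
\end{lemma}
\end{framed}

\begin{proof}
Part (i) follows from $\|\nabla v\|^2=\rho^2\|v\|^2-\langle(\Delta+\rho^2)v,v\rangle$ and Rellich's identity
\[
\oint(x\cdot n)|\partial_nv|^2ds=2\rho^2\|v\|^2+2\Re\int_\Omega(\Delta v+\rho^2v)\,x\cdot\nabla\bar v\,dx,
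\]
since $x\cdot n$ has a positive lower bound.

For (ii), we have $\|v\|_\rho\le C_T\|v\|$ on the span of the $\psi_k$ with $|\rho_k-\rho|\le T$. Hence $\sum|\Lambda_b\psi_k|^2\le C_T^2M^2$ for each $b$. Integrate this over a bounded neighbourhood of $\mathcal K$ in $\mathcal O$. The $L^2$ norm of a holomorphic function on that neighbourhood controls its values and its gradient on $\mathcal K$.

For (iii), let $\Pi$ be the orthogonal projection onto the same span. The Cauchy--Schwarz inequality gives $\Lambda\Pi\phi\to0$, and only even $\psi_k$ occur if $\phi$ is even. For the remaining indices $|\rho_k^2-\rho^2|\ge\rho T$, so $\|\phi-\Pi\phi\|_\rho\le C/T$. Thus $\limsup|\Lambda\phi|\le C/T$ for every $T$.
\end{proof}

\end{document}
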